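# The spectral gap in the satisfiable phase of classical-quantum random 2-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed ensemble of Potirniche, Laumann and Sondhi puts Haar-random projectors on a fraction $\beta$ of the edges of a sparse random graph and classical clauses on the rest. Its satisfiability boundary is known. We determine the spectral gap above the satisfying states on $N$ qubits. For every fixed $0<\beta<1$ and every fixed positive clause density below the boundary, the gap is of order $1/(N\log N)$ in probability. This is smaller than in the satisfiable phase of either pure ensemble. The classical gap is 1, and we show that the quantum gap is $N^{-z+o(1)}$, with an explicit density-dependent exponent $1/3<z<1$. We also find the exponent when the fraction of either kind of clause is an inverse power of $N$. Each result follows from matching upper and lower bounds.

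---

Quantum satisfiability asks whether a sum of local projectors has a state of zero energy [1]. When it does, the next question is how far above zero the rest of the spectrum begins. This gap $\Delta$ is the best constant for which every state of energy $E$ lies within squared distance $E/\Delta$ of the satisfying space. It also enters the running times of quantum algorithms that prepare satisfying states [2,3].

Work on random instances has mostly addressed thresholds, counting and refutation [4–8]. Gaps have been studied mainly on lattices. Bravyi and Gosset classified the gapped translation-invariant chains of rank-one two-qubit projectors [9]. Random translation-invariant models can be gapped [10], whereas independent random terms typically close the gap through rare regions [11]. Rare regions, however, bound the gap only from above.

Potirniche, Laumann and Sondhi [12] interpolated between random 2-SAT and random quantum 2-SAT and located the boundary of the satisfiable (SAT) phase. Since that boundary is exact, the room for improvement lies in what can be said inside it. We know of no earlier inverse-polynomial lower bound on the gap for any fixed $\beta>0$. There are two obstacles. Above clause density $1/2$ the interaction graph has a giant component. Even below it there are entangled clusters of $n\sim\log N$ qubits, so an estimate that loses a factor $e^{cn}$ gives the wrong exponent.

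Here we obtain matching bounds throughout the interior of the SAT phase. They show that the gap of the mixture does not lie between those of its two limits. We first state the result and introduce a resistance for the unsnippable paths of Ref. [12]. We then prove the upper and lower bounds and end with open questions.

**The mixed ensemble and its gap:** Each pair of the $N$ qubits is joined by an edge with probability $p=2\alpha/(N-1)$. An edge $g$ carries a $2\times2$ matrix $\phi_g$ with $\|\phi_g\|=1$, which is transposed when the edge is reversed. Matrix norms are Frobenius norms, and $\sigma_1\ge\sigma_2$ denote singular values. With probability $\beta$ the edge is quantum (Q), and $\phi_g$ is uniform on the unit sphere of $\mathbb C^4$. Otherwise it is classical (C), and $\phi_g$ is a uniformly chosen matrix unit. We call the graph, the edge types and the classical matrices the *skeleton*.

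A nonzero matrix $A$ on two sites defines the functional $x\otimes y\mapsto x^TAy$. Let $\Pi_A$ be the rank-one projector with the same kernel. The Hamiltonian is $H=\sum_g\Pi_g$, where $\Pi_g=\Pi_{\phi_g}$, and $\Delta$ is its smallest positive eigenvalue.

From Ref. [12] we use the fact that $H$ is SAT with high probability (w.h.p.) when

$$\alpha<\alpha_c(\beta)=\frac{2}{1+\beta+\sqrt{1+10\beta-7\beta^2}} .$$

Replacing classical edges by quantum ones almost surely does not increase $\dim\ker H$ [4], so this also covers the $N$-dependent values of $\beta$ below.

We also use two standard facts about random graphs [13]. For fixed $\alpha>0$ and $L$, w.h.p. there are $\Theta(N)$ components that are paths of $L$ edges. For $\alpha<1/2$, the number of sites in components containing a cycle is bounded in probability.

The function

$$m(\tau)=\Gamma(2+\tau)\Gamma(1-\tau)=\frac{\pi\tau(1+\tau)}{\sin\pi\tau}$$

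increases from 1 to $\infty$ on $[0,1)$. For $0<\alpha<1/2$, define $\theta\in(0,1)$ and $z_Q$ by

$$2\alpha\,m(\theta)=1,\qquad z_Q=\frac1{1+2\theta}. \tag{1}$$

We say that the gap has exponent $z$ if $-\log\Delta/\log N\to z$ in probability.

*Theorem.* Let $\alpha>0$ be fixed.

(a) If $0<\beta<1$ is fixed and $\alpha<\alpha_c(\beta)$, then

$$\lim_{D\to\infty}\liminf_{N\to\infty}\ \mathbb P\left(\frac1{DN\log N}\le\Delta\le\frac D{N\log N}\right)=1 .$$

(b) If $\beta=1$ and $\alpha<1/2$, the gap has exponent $z_Q$.

(c) If $\beta=1-N^{-a}$ with fixed $a>0$, and $\alpha<1/2$, the exponent is $\max(z_Q,1-2a)$.

(d) If $\beta=N^{-a}$ with fixed $0<a<1$, and $\alpha<1$, the exponent is $1-a$.

At $\beta=0$ the spectrum consists of integers, and an isolated edge gives $\Delta=1$ w.h.p. in the SAT phase. The exponent $z_Q$ rises from $1/3$ to 1 across the quantum SAT phase and equals $1/2$ at $\alpha=2/(3\pi)$.

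**Unsnippable paths:** All paths are self-avoiding. Following Ref. [12], a path is *unsnippable* if no two consecutive edges are both classical and forbid the same value on their common site. For a path $\gamma$ with edge matrices $\phi_1,\dots,\phi_L$, put

$$\Phi_\gamma=\phi_1\epsilon\phi_2\epsilon\cdots\epsilon\phi_L,\qquad \epsilon=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

This product vanishes if $\gamma$ is snippable. When it is nonzero, let $\Pi_\gamma$ be its projector on the two end sites. Bravyi showed that $\Pi_\gamma$ annihilates every satisfying state [1]. To make this quantitative, define the *resistance* $R_\gamma$ as the least number with

$$\Pi_\gamma\le R_\gamma\sum_{g\in\gamma}\Pi_g .$$

A single edge has resistance 1.

Cut $\gamma$ at an interior site into $\gamma'$ and $\gamma''$, with products $A$ and $B$. For $x,y,w\in\mathbb C^2$,

$$(x^TA\epsilon Bw)\,y=(x^TAy)\,\epsilon Bw-(y^TBw)\,\epsilon A^Tx .$$

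Both sides are trilinear, so this is an identity between linear maps on three qubits. Applying it to any state $\psi$ gives

$$\|A\epsilon B\|\,\|\Pi_\gamma\psi\|\le\|A\|\|B\|\left(\|\Pi_{\gamma'}\psi\|+\|\Pi_{\gamma''}\psi\|\right).$$

By Cauchy–Schwarz we obtain the series law

$$R_\gamma\le\lambda\,(R_{\gamma'}+R_{\gamma''}),\qquad \lambda=\frac{\|A\|^2\|B\|^2}{\|A\epsilon B\|^2}. \tag{2}$$

Now fix the skeleton and let $\gamma$ be unsnippable. If both edges at the cut are classical, then $\lambda=1$. Otherwise, multiply a quantum edge at the cut by an independent Haar unitary on that side. This preserves the ensemble. It also preserves the singular values and the resistance of every subpath that does not cross the cut.

Conditionally on everything else, $A\epsilon B$ becomes $AVB$ with $V$ Haar distributed. In the singular bases of $A$ and $B$ we have $\|AVB\|\ge\sigma_1(A)\sigma_1(B)|V_{11}|$, and $U=|V_{11}|^2$ is uniform on $[0,1]$. Hence

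$$\lambda\le 4/U,\qquad\text{with }\lambda=1/U\text{ if }A\text{ and }B\text{ have rank one.} \tag{3}$$

By induction, $\Phi_\gamma\neq0$ and $R_\gamma<\infty$ almost surely for every unsnippable path.

For the product $A$ along $\ell$ quantum edges we will need $\chi(A)=\|A\|^4/|\det A|^2$. For a fixed unit vector $x$, put $X=\|Ax\|^4/|\det A|^2\le\chi(A)$. By unitary invariance, as in Ref. [14], $X$ is a product of $\ell$ independent copies of its one-edge version.

That version is scale invariant, so we may take the matrix entries to be complex Gaussians. Orthogonalizing the two columns shows that it is a ratio of independent Gamma variables of shapes 2 and 1. Its moment of order $\tau$ is therefore $m(\tau)$. Choosing $x$ uniformly at random does not change the law of $X$, and gives $X\ge\chi(A)U^2/4$ with $U$ uniform and independent of $A$. Thus, for $0<\tau<1$,

$$\mathbb E X^\tau=m(\tau)^\ell,\qquad \mathbb E\chi(A)^\tau\le12\,m(\tau)^\ell . \tag{4}$$

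**Upper bound on the gap:** Suppose that $H$ is SAT and that an unsnippable path $\gamma$ lies in a tree component. Choose an interior edge $g$ and write $\Phi_\gamma=A\epsilon\phi_g\epsilon B$. We claim that

$$\Delta\le\frac{\|\Phi_\gamma\|^2}{\sigma_1(A)^2\sigma_1(B)^2}. \tag{5}$$

Put unit vectors $x,w$ with $x^T\Phi_\gamma w\ne0$ on the ends of $\gamma$. To the left of $g$, give the site after $j$ edges the state proportional to $(x^T\phi_1\epsilon\cdots\phi_j\epsilon)^T$. Do likewise from the right. These vectors are nonzero and satisfy every edge of $\gamma$ except $g$.

Extend the product state outward over the tree, satisfying one new edge at each step, and use satisfying states on the other components. The resulting state has

$$\langle H\rangle=\frac{|x^T\Phi_\gamma w|^2}{\|A^Tx\|^2\|Bw\|^2},\qquad \langle\Pi_\gamma\rangle=\frac{|x^T\Phi_\gamma w|^2}{\|\Phi_\gamma\|^2}.$$

Since $\Pi_\gamma$ annihilates $\ker H$, we have $H\ge\Delta\Pi_\gamma$. The admissible pairs $(x,w)$ are dense, and Eq. (5) follows. We apply it to three motifs.

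*The path CQCQC.* Take $g$ to be the middle edge. Then $A$, $\phi_g$ and $B$ have rank one, and Eq. (3) turns Eq. (5) into $\Delta\le U_1U_2$ with independent uniform factors. We have $\mathbb P(U_1U_2\le u)=u(1+\log(1/u))$.

For fixed $0<\beta<1$, w.h.p. there are $\Theta(N)$ components of this type. Hence $\mathbb P(\Delta>D/(N\log N))\le e^{-cD}+o(1)$ for some $c>0$. This is the upper bound in (a).

*The path CQC.* Here the right side of Eq. (5) is the squared modulus of one entry of the quantum matrix. It is at most $u\le1$ with probability $1-(1-u)^3\ge u$. So each three-edge path component independently certifies $\Delta\le u$ with probability at least $\beta(1-\beta)^2u$. The exponent is therefore at least $1-a$ in (d), and at least $1-2a$ in (c) when $a<1/2$.

*A long quantum path.* In cases (b) and (c), fix $0<z<z_Q$ and put

$$t=N^z,\qquad \mu=m'(\theta)/m(\theta),\qquad \ell=\lceil\mu^{-1}\log t\rceil .$$

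Consider a path of $2\ell+1$ quantum edges with middle edge $g$, and write $\phi_g$ in the singular bases of $A\epsilon$ and $\epsilon B$. Call the path *good* if $\chi(A)\ge t$, $\chi(B)\ge t$ and $|(\phi_g)_{11}|^2\le1/t$. Since $\sigma_2^2/\sigma_1^2\le4/\chi$, the right side of Eq. (5) is at most $5/t$ for a good path.

Cramér's theorem, applied to the sum $\log X$, gives

$$\mathbb P(\chi(A)\ge t)\ge m(\theta)^\ell\,t^{-\theta-o(1)} .$$

The expected number of quantum paths of this length is $N^{1+o(1)}(2\alpha)^{2\ell}$. By Eq. (1), the number $Z$ of good paths satisfies $\mathbb EZ\ge Nt^{-1-2\theta-o(1)}$, which grows as a positive power of $N$.

Edge-disjoint paths are good independently. Given that one path is present, the expected number of paths meeting it is $O(\ell^2)$. Indeed, such a path shares $j\ge1$ segments with it, each chosen in $O(\ell^2)$ ways. Each of the $j-1$ connections between these segments contributes a factor $O(1/N)$, and each of the two tails contributes $O(1)$, because $2\alpha<1$.

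Thus $\operatorname{Var}Z=O(\ell^2)\,\mathbb EZ$, and a good path exists w.h.p. It lies in a tree component w.h.p., since $\ell\to\infty$. The exponent in (b) and (c) is therefore at least $z_Q$.

**Lower bound on the gap:** We must show that no collective excitation is much cheaper than these motifs. We first reduce the gap to the resistances of paths and then bound their tails.

*Regular edges.* Let $T_g$ be the set of sites on unsnippable paths that start with the edge $g$, in either direction, and put $n_g=|T_g|$. Call $g$ *regular* if $T_g$ induces a tree. This depends only on the skeleton.

Explore outward from $g$. At each newly found site, expose the edges to undiscovered sites that continue the path unsnippably. Let $S_g$ be the set found. If $S_g$ induces a tree, then $S_g=T_g$ and $g$ is regular. Otherwise $g$ is irregular.

The exploration is dominated by a two-type branching process with mean matrix

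$$2\alpha\begin{pmatrix}\beta&1-\beta\\ \beta&(1-\beta)/2\end{pmatrix},$$

whose largest eigenvalue is $\alpha/\alpha_c(\beta)$. In all four cases of the theorem, for large $N$, this matrix is bounded entrywise by a fixed positive matrix with largest eigenvalue $\rho<1$. Weight the unexplored individuals by the Perron vector of that matrix. Their total weight has uniformly negative drift, and its increments have bounded exponential moments. A Chernoff bound gives an $\eta_0>0$ with

$$\mathbb E\sum_g e^{\eta_0|S_g|}=O(N). \tag{6}$$

Given the exploration, each further pair in $S_g$ is an edge with probability at most $p$. The expected number of irregular edges is therefore at most $p\,\mathbb E\sum_g|S_g|^2=O(1)$.

Let $H_{\rm irr}$ be the sum of their projectors and $\Delta_{\rm irr}$ its smallest positive eigenvalue, or $\infty$ if there are none. There are finitely many skeletons with a bounded number of edges, and the quantum matrices are independent of the skeleton. Hence $1/\Delta_{\rm irr}$ is bounded in probability.

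A *cluster* is a connected component formed by quantum edges. Suppose that a cluster $K$ contains a regular edge $g$. Then $K$ is a tree, and every classical edge leaving $K$ continues an unsnippable path from $g$. So $T_{g'}\subseteq T_g$ for every edge $g'$ touching $K$, and all these edges are regular. We call such a cluster regular. In particular, $H_{\rm irr}$ does not act on any regular cluster.

*Conserved projectors.* Let $e$ be a regular classical edge. Deleting it splits $T_e$ into two trees $T^+$ and $T^-$. For $v\in T^\pm$, let $\gamma$ be the path that starts with $e$ and ends at $v$. The matrix $\Phi_\gamma=bc^T$ has rank one. Let $\xi_v\propto\epsilon c$ be a unit vector in its kernel, and put

$$P^\pm=\bigotimes_{v\in T^\pm}|\xi_v\rangle\langle\xi_v| .$$

These are the product states generated by the propagation algorithms of Ref. [15]. We use them as conserved quantities.

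For any further edge $g$ at $v$, we have $\Phi_\gamma\epsilon\phi_g\propto b\,\xi_v^T\phi_g$. If $g$ continues $\gamma$ unsnippably to a site $v'$, this gives $\xi_v^T\phi_g\xi_{v'}=0$. If it does not, the product vanishes and $\xi_v^T\phi_g=0$. The edge $e$ itself is satisfied by the state at either end.

Thus $\Pi_gP^\pm=0$ for every edge touching $T^\pm$, and all other edges act on different qubits. It follows that $P^+$ and $P^-$ commute with $H$. So does the projector

$$E_e=(1-P^+)(1-P^-).$$

Put $\bar P_v=1-|\xi_v\rangle\langle\xi_v|$. The operator $1-P^\pm$ is at least each $\bar P_v$ with $v\in T^\pm$, and at most their sum. For $v\in T^+$ and $v'\in T^-$, the product $\bar P_v\bar P_{v'}$ is the projector of the unsnippable path from $v$ to $v'$. Hence

$$\Pi_e\le E_e\le\sum_{\gamma\ni e}\Pi_\gamma\le\Big(\sum_{\gamma\ni e}R_\gamma\Big)H, \tag{7}$$

where the sums run over unsnippable paths.

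Now let $H\psi=\Delta\psi$ with $\psi\ne0$. There are two possibilities.

1. Some regular classical edge $e$ has $E_e\psi\ne0$. Then $E_e\psi$ is an eigenvector of energy $\Delta$ in the range of $E_e$, and Eq. (7) gives $1/\Delta\le\sum_{\gamma\ni e}R_\gamma$.
2. Every regular classical edge has $E_e\psi=0$, and hence $\Pi_e\psi=0$. Then $\Delta$ is an eigenvalue of $H_{\rm irr}+\sum_KH_K$, where $K$ runs over the regular clusters and $H_K$ is the sum of the projectors in $K$. These terms act on disjoint sets of qubits. So $\Delta$ is at least the smallest positive eigenvalue of one of them.

This removes the giant component from the problem.

*Entangled clusters.* Let $K$ be any tree of $n$ sites with invertible edge matrices. Let $W_K$ project onto $\ker H_K$, and let $\Pi_{ij}$ be the projector of the path from $i$ to $j$. We prove that

$$1-W_K\le q(n)\sum_{i<j}\Pi_{ij},\qquad q(n)=(6n^2)^{2\lceil\log_2n\rceil}. \tag{8}$$

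The point is that $q(n)=e^{o(n)}$, uniformly in the matrices. Comparison with a complete graph is familiar from exclusion processes [16]. Here the comparison model need not be a Markov generator, and we treat it by complex analysis.

As in Refs. [4,5], work outward from a root to choose invertible matrices $M_i$ with $M_i^T\phi_{ij}M_j\propto\epsilon$ on every edge. Because $M\epsilon M^T=(\det M)\epsilon$, the same relation holds for every path. Identify qubit $i$ with $\mathbb C^2$ under the inner product $\langle b,x\rangle_i=(M_ib)^\dagger M_ix$. Every path functional is then proportional to $[x,y]=x^T\epsilon y$. For $I\subseteq K$, let $\mathcal S_I$ be the space of tensors symmetric in the sites of $I$. Then $\ker H_K=\mathcal S_K$.

Let $\mu_i$ be the uniform probability measure on the rays of qubit $i$, and put $k_i(b,x)=\langle b,x\rangle_i/\langle b,b\rangle_i$. Every homogeneous polynomial $h$ of degree $|I|-1$ on $\mathbb C^2$ satisfies

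$$h(x)=\sum_{i\in I}\int h(b)\prod_{l\in I\setminus i}k_l(b,x)\,d\mu_i(b). \tag{9}$$

This is a weighted Cauchy formula of Berndtsson–Andersson type [17]. To prove it, put $b=(1,\zeta)$ and $x=(1,\zeta_0)$. Then

$$d\mu_i=\frac{|\det M_i|^2}{\pi\langle b,b\rangle_i^2}\,d^2\zeta,\qquad \partial_{\bar\zeta}k_i=(\zeta_0-\zeta)\frac{|\det M_i|^2}{\langle b,b\rangle_i^2}.$$

The function $\varphi(\zeta)=h(b)\prod_{l\in I}k_l(b,x)$ is smooth, is $O(1/|\zeta|)$ at infinity, and equals $h(x)$ at $\zeta_0$. The Cauchy–Pompeiu formula $\varphi(\zeta_0)=\pi^{-1}\int(\zeta_0-\zeta)^{-1}\partial_{\bar\zeta}\varphi\,d^2\zeta$ is then exactly Eq. (9).

Take disjoint nonempty sets $I,J\subseteq K$ and a vector $\psi\in\mathcal S_I\cap\mathcal S_J$ on the sites $I\cup J$. We claim that

$$\operatorname{dist}(\psi,\mathcal S_{I\cup J})\le4\sum_{i\in I,\,j\in J}\|\Pi_{ij}\psi\| . \tag{10}$$

Let $F$ be any linear functional of norm one that vanishes on $\mathcal S_{I\cup J}$. The polynomial $f(x,y)=F(x^{\otimes I}\otimes y^{\otimes J})$ vanishes when $x$ and $y$ are parallel, so $[x,y]$ divides it. Applying Eq. (9) to the quotient in both variables gives

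$$f(x,y)=\sum_{i\in I,\,j\in J}\iint\frac{f(b,c)}{[b,c]}\;[x,y]\prod_{l\in I\setminus i}k_l(b,x)\prod_{l\in J\setminus j}k_l(c,y)\;d\mu_i(b)\,d\mu_j(c).$$

Read the integrand as a linear functional of $x^{\otimes I}\otimes y^{\otimes J}$, with $[x,y]$ acting on sites $i,j$ and each $k_l$ acting on site $l$. These product vectors span $\mathcal S_I\cap\mathcal S_J$, so the same formula computes $F(\psi)$.

We have $|f(b,c)|\le\prod_{l\in I}\|b\|_l\prod_{l\in J}\|c\|_l$, while $k_l(b,\cdot)$ has norm $1/\|b\|_l$. All factors cancel except those at $i$ and $j$. The term $(i,j)$ is therefore at most

$$\|\Pi_{ij}\psi\|\;\mathbb E\,|b^T\phi c|^{-1}.$$

Here, in the original orthonormal coordinates, $\phi$ is the normalized path matrix and $b,c$ are independent uniform unit vectors. In terms of the singular values of $\phi$, the expectation equals

$$2\int_0^1\frac{du}{\sqrt{\sigma_1^2u+\sigma_2^2(1-u)}}=\frac4{\sigma_1+\sigma_2}\le4 .$$

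Taking the supremum over $F$ proves Eq. (10).

Squaring Eq. (10) bounds the squared distance by $16|I||J|\sum\|\Pi_{ij}\psi\|^2$. This is an inequality between quadratic forms, so it remains true when other qubits are present. In particular, the distance is at most $n^2\max_{i,j}\|\Pi_{ij}\psi\|$.

For an arbitrary $\psi$, put $d_I=\operatorname{dist}(\psi,\mathcal S_I)$ and $\nu=\max_{i,j\in K}\|\Pi_{ij}\psi\|$. The projections onto $\mathcal S_I$ and $\mathcal S_J$ commute, so applying both moves $\psi$ by at most $d_I+d_J$. Hence

$$d_{I\cup J}\le d_I+d_J+n^2(\nu+d_I+d_J)\le6n^2\max(\nu,d_I,d_J).$$

Single sites have $d_I=0$. Halving $K$ repeatedly gives $d_K\le(6n^2)^{\lceil\log_2n\rceil}\nu$, which proves Eq. (8).

Combining Eq. (8) with the two possibilities above, we obtain

$$\frac1\Delta\le\max\Big(\frac1{\Delta_{\rm irr}},\ \max_{g\text{ regular}}r_g\Big),\qquad r_g=n_g^2\,q(n_g)\max_{\gamma\subseteq T_g}R_\gamma . \tag{11}$$

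The last maximum runs over at most $n_g^2$ unsnippable paths.

*Tails of the resistance.* Fix the skeleton and an unsnippable path $\gamma$ of $L$ edges. Suppose first that the number $c$ of its classical edges is 0 or 1. For $0<s,\tau<1$, we claim that

$$\mathbb E R_\gamma^{\,s+(2-c)\tau}\le CL^C\,m(\tau)^L,\qquad C=C(s). \tag{12}$$

Bisect the path repeatedly. By Eq. (2), $R_\gamma$ is at most a sum of $L$ terms, one for each branch of the bisection. Each term $\Lambda$ is a product of $d\le\lceil\log_2L\rceil$ factors $\lambda$. The cuts along its branch divide $\gamma$ into blocks with products $A_0,\dots,A_d$, and the factors telescope to

$$\Lambda=\|\Phi_\gamma\|^{-2}\prod_j\|A_j\|^2 .$$

If $c=0$, use $\|\Phi_\gamma\|^2\ge\prod_j|\det A_j|$. If $c=1$, use the fact that multiplication by a purely quantum block $A_j$ scales a norm by at least $\sigma_2(A_j)\ge|\det A_j|/\|A_j\|$. In both cases,

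$$\Lambda^{2-c}\le\prod_{A_j\text{ purely quantum}}\chi(A_j).$$

Every cut touches a quantum edge. Average $\Lambda^s$ over the Haar unitaries at the $d$ cuts, in the order in which the cuts were made. The unitary at a cut affects neither the later factors $\lambda$ nor any $\chi(A_j)$. By Eq. (3), each average costs at most $4/(1-s)$. The blocks are independent, so Eq. (4) gives

$$\mathbb E\Lambda^{s+(2-c)\tau}\le\Big(\frac4{1-s}\Big)^d12^{d+1}m(\tau)^L .$$

This proves Eq. (12).

Next we claim that for every unsnippable path, every $\eta>0$ and all $t\ge1$,

$$\mathbb P(R_\gamma>t)\le C_\eta\,e^{\eta L}\,\frac{1+\log t}t . \tag{13}$$

If $c\le1$, take $\tau$ small and $s=1-(2-c)\tau$ in Eq. (12). This gives $\mathbb ER_\gamma\le C_\eta e^{\eta L/2}$, and Markov's inequality applies.

Otherwise, mark the site just after each classical edge except the last. The $k$ marks divide $\gamma$ into pieces $\gamma_0,\dots,\gamma_k$, each containing exactly one classical edge. All pieces have rank one, so the factor $\lambda=e^{\omega_j}$ at mark $j$ does not depend on the order of the cuts.

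By Eq. (3), each $\omega_j$ is either zero or a standard exponential variable. These variables are independent of one another and of the $R_{\gamma_i}$. For an upper bound we may take all of them to be exponential. Equation (2) gives

$$R_\gamma\le e^YS,\qquad S=1+\sum_iR_{\gamma_i},$$

where $Y$ is the largest sum of the $\omega_j$ along a branch. We are free to choose the order of the cuts. This hierarchical cost resembles the energy barriers of the East model [18].

If $k\le2$, then $\mathbb P(Y>y)\le(1+y)e^{-y}$ for $y\ge0$. If $k\ge3$, let $i<j<l$ be the positions of the three largest weights. Cut first at $j$, and then bisect each side at the marks.

Every branch misses $i$ or $l$; say it misses $l$. Let $\mathcal B$ be the set of its cuts other than $i$ and $j$, so that $|\mathcal B|\le\lceil\log_2k\rceil$. If the weight of the branch exceeds $y$, then

$$\omega_i+\omega_j+\sum_{b\in\mathcal B}\omega_b>y\qquad\text{and}\qquad\omega_l\ge\max_{b\in\mathcal B}\omega_b .$$

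For fixed $i,j,l$ and a fixed branch, integrate out $\omega_i,\omega_j,\omega_l$. The probability of this event is at most

$$(1+y)e^{-y}\int_{[0,\infty)^{\mathcal B}}e^{-\max_b\omega_b}\,d\omega=|\mathcal B|!\,(1+y)e^{-y}.$$

There are at most $k^4$ choices of positions and branch. Hence $\mathbb P(Y>y)\le e^{o(k)}(1+y)e^{-y}$. Conditioning on $S$, which is independent of $Y$, gives $\mathbb P(R_\gamma>t)\le e^{o(k)}\,\mathbb ES\,(1+\log t)/t$. Since $\mathbb ES\le1+LC_\eta e^{\eta L/2}$, Eq. (13) follows.

*Completion of the proof.* Since $q(n)=e^{o(n)}$, Eq. (13) implies that, given the skeleton,

$$\mathbb P(r_g>t)\le C'_\eta\,e^{2\eta n_g}(1+\log t)/t$$

for each regular edge. Choose $2\eta\le\eta_0$ and sum over edges using Eq. (6). At $t=DN\log N$ the total is $O(1/D)+o(1)$. With Eq. (11), this proves the lower bound in (a).

For the other cases, Eq. (6) gives $n_g=O(\log N)$ for all regular edges w.h.p. Equation (11) then gives $1/\Delta\le N^{o(1)}\max_\gamma R_\gamma$ w.h.p.

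In case (c), the expected number of paths with $L$ edges, at least $c$ of them classical, is at most $N(2\alpha)^L(LN^{-a})^c$. For $\tau<\theta$ we have $2\alpha m(\tau)<1$. Summing Eqs. (12) and (13) over $L$, with $\eta$ small, gives

$$\mathbb P\big(\max_\gamma R_\gamma>t\big)=O\Big(Nt^{-s-2\tau}+N^{1-a}t^{-s-\tau}+N^{1-2a}\,\frac{1+\log t}t\Big).$$

Put $t=N^z$ with $z>\max(z_Q,1-2a)$. As $s\to1$ and $\tau\to\theta$, the first and third powers of $N$ tend to $1-z(1+2\theta)$ and $1-2a-z$. Both are negative, and the second power tends to their average. The probability therefore vanishes for suitable fixed $s$ and $\tau$. This proves (c). In case (b) only the first term is present, and any $z>z_Q$ suffices.

In case (d), purely classical unsnippable paths have $R_\gamma\le L$ by Eq. (2), and only lengths $O(\log N)$ enter Eq. (11). The expected number of unsnippable paths of $L$ edges that contain a quantum edge is $O(N^{1-a}L\rho^L)$. By Eq. (13), for any $z>1-a$, w.h.p. none of them has resistance above $N^z$. The lower bounds now match the upper bounds in all four cases. $\square$

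**Concluding remarks:** The phase boundary of the mixed ensemble moves continuously from the classical to the quantum value, but the gap exponent jumps at both ends. The motifs explain why. They produce a small eigenvalue when two strongly forcing arms almost agree where they meet. In the quantum ensemble, each arm of strength $t$ costs a probability factor $t^{-\theta+o(1)}$. A classical clause supplies an arm of unlimited strength at constant cost, and quantum clauses supply the continuous parameters that allow near agreement.

Reference [12] observed that a small fraction of classical clauses hardly moves the quantum threshold. The gap is much more sensitive. By part (c), a fraction $N^{-a}$ changes its exponent whenever $a<\theta/(1+2\theta)$.

We have not treated the boundary $\alpha=\alpha_c(\beta)$ itself, the limiting law of $\Delta N\log N$, or the subpolynomial corrections at $\beta=1$. It would also be useful to know whether $q(n)$ in Eq. (8), which holds for every tree of entangled rank-one projectors, can be replaced by a polynomial.
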